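# A Short Proof of the Validity and Facet Conditions for Conflict MIR Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agra, Doostmohammadi and de Souza extended the mixed integer rounding inequality to a single constrained mixed 0-1 set, with equal coefficients on the binary variables, intersected with a vertex packing set. They proved that their conflict MIR inequality is valid under a bound on independence numbers, and facet-defining under further conditions on the conflict graph. This note gives a short, self-contained proof of both statements. When the continuous variable is replaced by a scaled slack, validity becomes a comparison of two maxima, and the facet property reduces to a homogeneous 0-1 system. Under the same bound on independence numbers, and when the right-hand side is not a multiple of the common coefficient, the argument also gives a necessary and sufficient facet condition.

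*Keywords:* mixed integer rounding; conflict graph; facet; independent set; rank inequality

## 1. Introduction

Many cutting planes for mixed integer programs come from small relaxations whose convex hulls can be analysed. Mixed integer rounding (MIR) inequalities [7] come from a single constraint, while clique inequalities [8] come from pairwise conflicts between binary variables. The conflict MIR inequalities of Agra, Doostmohammadi and de Souza [1] use both structures at once. The purpose of this note is to simplify the proof of the main result of [1], namely the validity and facet conditions for these inequalities [1, Propositions 3.8 and 3.9].

Let $G=(N,E)$ be a graph with $n$ nodes, let $N_1\subseteq N$ and $N_0=N\setminus N_1$, and let $0<c\le d$. For $x\in\mathbb R^N$ and $U\subseteq N$, write $x(U)=\sum_{i\in U}x_i$. Let $X_{VP}$ be the set of incidence vectors of independent sets of $G$, and define

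$$X=\{(s,x)\in\mathbb R\times X_{VP} : s+c\,x(N_1)\ge d,\ s\ge 0\},\qquad P=\operatorname{conv}(X).$$

Put $q=\lfloor d/c\rfloor\ge 1$ and $r=d-c(\lceil d/c\rceil-1)$. The conflict MIR inequality associated with $S\subseteq N_0$ and $T\subseteq N_1$ is

$$s+c\,x(N_1\setminus T)+r\,x(T)\ \ge\ r\lceil d/c\rceil+(c-r)\,x(S).\tag{cMIR}$$

For $S=\emptyset$ and $T=N_1$ it is the ordinary MIR inequality.

The set $X$ was studied in [2] and then in [1], and no later proof of the result is known to the author. In [1], validity is obtained from the MIR inequality in one case and from a chain of estimates in the other. The facet proof lists five families of points, each with its value of $s$, and solves for the coefficients of an unknown equation through them.

The proof below uses the slack of the constraint $s+c\,x(N_1)\ge d$ as a coordinate, and takes all but one of the required points where this slack is zero. These points form a single family that depends on $c$ and $d$ only through $q$. It is then enough to show that a vector orthogonal to the family is zero. No value of $s$ and no coefficient of (cMIR) has to be recovered.

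Several ingredients come from earlier work. The reformulations (2) and (4) below appear in [1, (34) and (35)], where they are used for separation but not in the two proofs. Propagating equal coefficients along a connected auxiliary graph is the method of Chvátal [3] and Laurent [4] for rank inequalities. It is also used in [1], and the independent sets chosen here are those underlying the points in [1]. Fixing a continuous variable at zero and then reintroducing it is familiar from Marchand and Wolsey [6]; see [5] for recent lifting results on sets without conflicts. None of these results is assumed in the proofs.

Section 2 introduces the change of variable. Section 3.1 proves the main result, Section 3.2 characterizes the facets, and Section 3.3 treats the other three conflict MIR families of [1]. Section 4 concludes.

## 2. Basic polyhedral results

For $U\subseteq N$, let $\chi^U$ be its incidence vector, $\Gamma(U)$ the set of nodes adjacent to some node of $U$, and $\alpha(U)$ the independence number of the subgraph induced by $U$.

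The $n+1$ points $(d,0)$, $(d-c,\chi^{\{i\}})$ for $i\in N_1$, and $(d,\chi^{\{i\}})$ for $i\in N_0$ are affinely independent points of $X$ on the hyperplane $s+c\,x(N_1)=d$. The point $(d+1,0)\in X$ is off this hyperplane. Hence $P$ is full-dimensional and $s+c\,x(N_1)\ge d$ defines a facet. If $d/c$ is an integer, then $r=c$ and (cMIR) is this same inequality, so it is valid and facet-defining for all $S$ and $T$.

The proofs below may therefore assume that $d/c$ is not an integer. Then $d=cq+r$, $0<r<c$ and $\lceil d/c\rceil=q+1$. Replace $s$ by

$$u=\frac{s+c\,x(N_1)-d}{c-r}.\tag{1}$$

This is an invertible affine change of coordinates, and points are written as $(u,x)$ from now on. The left side of (cMIR) equals $d+(c-r)(u-x(T))$, and $d-r(q+1)=(c-r)q$. Thus, with $W=S\cup T$, inequality (cMIR) reads

$$q+u\ \ge\ x(W).\tag{2}$$

**Proposition 2.1.** *Suppose $d/c\notin\mathbb Z$. Let $x\in X_{VP}$ and $k=x(N_1)-q$. The condition $(u,x)\in X$ is equivalent to $u\ge0$ if $k\le0$, is equivalent to $u\ge1$ if $k=1$, and implies $u>k$ if $k\ge2$.*

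*Proof.* The constraints $s+c\,x(N_1)\ge d$ and $s\ge0$ become, respectively, $u\ge0$ and $u\ge k+\frac{r}{c-r}(k-1)$. The three cases follow because $r/(c-r)>0$. $\square$

## 3. Valid inequalities

Throughout this section, $S\subseteq N_0$, $T\subseteq N_1$ and $W=S\cup T$.

### 3.1. Conflict MIR inequalities

**Proposition 3.1.** *Inequality* (cMIR) *is valid for $X$ if*

$$\alpha(T\setminus\Gamma(J))\le q-|J|\quad\text{for every nonempty independent set }J\subseteq S.\tag{3}$$

*Proof.* Condition (3) says that

$$\text{an independent subset of $W$ that meets $S$ has at most $q$ nodes.}\tag{4}$$

So each $(u,x)\in X$ has either $x(W)\le q$ or $x(W)=x(T)\le x(N_1)$. Together with Proposition 2.1, this gives

$$x(W)\ \le\ \max\{q,\,x(N_1)\}\ \le\ q+u.\qquad\square$$

**Definition 3.1.** The *exchange graph* of a family $\mathcal F$ of subsets of $U$ has node set $U$. Nodes $i$ and $j$ are adjacent if some $A\in\mathcal F$ satisfies $i\in A$, $j\notin A$ and $(A\setminus\{i\})\cup\{j\}\in\mathcal F$.

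**Proposition 3.2.** *Assume* (3). *Let $\mathcal T$ be the family of independent $q$-subsets of $T$, and let $\mathcal S$ be the family of independent sets $J\subseteq S$ with $\alpha(T\setminus\Gamma(J))=q-|J|$. Then* (cMIR) *defines a facet of $P$ under the following conditions.*

*(i) $\alpha(T)\ge\lceil d/c\rceil$.*

*(ii) The exchange graph of $\mathcal T$ on $T$ is connected.*

*(iii) $\mathcal S\ne\emptyset$, and the exchange graph of $\mathcal S$ on $S$ is connected.*

*(iv) For each $i\in N\setminus W$, some independent subset of $W\setminus\Gamma(\{i\})$ meets $S$ and has at least $q$ nodes.*

*Proof.* Call an independent set $I$ *saturated* if

$$|I\cap W|=q\quad\text{and}\quad|I\cap N_1|\le q.$$

By Proposition 2.1, the face defined by (2) contains $(0,\chi^I)$ for every saturated $I$. It also contains $(1,\chi^B)$, where $B$ is an independent $(q+1)$-subset of $T$, given by (i). If the vectors $\chi^I$ span $\mathbb R^N$, these points include $n+1$ affinely independent ones. So let $a\in\mathbb R^N$ satisfy $a(I)=0$ for all saturated $I$. It remains to show that $a=0$.

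*On $T$.* The members of $\mathcal T$ are saturated. Subtracting the equations of two members that differ by an exchange of $i$ and $j$ gives $a_i=a_j$, so $a$ is constant on $T$ by (ii). The constant is zero, since $a$ sums to zero on a $q$-subset of $B$.

*On $S$.* Each $J\in\mathcal S$ extends to a saturated set by adding nodes of $T$, so $a(J)=0$. As before, (iii) makes $a$ constant on $S$. The constant is zero, since $\mathcal S$ has a member, which is nonempty by (i).

*Outside $W$.* For $i\notin W$, let $A$ be the set given by (iv). It has exactly $q$ nodes by (4), and at most $q-1$ of them lie in $N_1$. Thus $A$ and $A\cup\{i\}$ are both saturated, and $a_i=0$. $\square$

**Remark 3.1.** Propositions 3.1 and 3.2 give Propositions 3.8 and 3.9 of [1] in full. Conditions (i), (ii) and (iii) are conditions (i), (iv) and (v) there, together with the standing assumption $\mathcal S\neq\emptyset$. Condition (iv) merges conditions (ii) and (iii) there. The further hypothesis $\alpha(S)\le q$ of [1] follows from (3).

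Read literally, [1] also imposes (3) for $J=\emptyset$. That would give $\alpha(T)\le q$, contradicting (i) unless $d/c$ is an integer. The reformulation [1, (35)] indicates that only nonempty sets are intended. Since (3) is the weaker hypothesis, both readings are covered.

### 3.2. A necessary and sufficient facet condition

The two properties used in the last proof are also necessary.

**Proposition 3.3.** *Assume* (3) *and $d/c\notin\mathbb Z$. Then* (cMIR) *defines a facet of $P$ if and only if $\alpha(T)\ge q+1$ and the incidence vectors of the saturated sets span $\mathbb R^N$.*

*Proof.* Sufficiency is the first paragraph of the preceding proof.

For necessity, let $(u,\chi^I)\in X$ satisfy (2) with equality, and put $k=|I\cap N_1|-q$. If $u=0$, then $I$ is saturated by Proposition 2.1. If $u>0$, then $I\cap S=\emptyset$ by (4), so $0<u=|I\cap T|-q\le k$. Proposition 2.1 forces $u=k=1$. In that case $B=I\cap T$ has $q+1$ nodes and equals both $I\cap W$ and $I\cap N_1$.

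Consequently, if $\alpha(T)\le q$, the whole face satisfies $x(W)=q$.

Suppose instead that some $a\ne0$ has $a(I)=0$ for all saturated $I$. For a point as above with $u=1$, the sets $I\setminus\{t\}$ and $B\setminus\{t\}$ are saturated for every $t\in B$. The first sets give $a_t=a(I)$ for all $t\in B$, and the second then give $q\,a(I)=0$. Hence the whole face satisfies $a^{\top}x=0$.

In both cases the face satisfies a nontrivial equation that does not involve $u$, and so is not a multiple of $q+u=x(W)$. As $P$ is full-dimensional, the face is not a facet. $\square$

The choice $S=\emptyset$, $T=N_1$ determines when the ordinary MIR inequality defines a facet of $P$. Sufficient conditions for this were given in [1, Proposition 2.8].

**Example 3.1.** Let $d=20$ and $c=9$, so that $q=r=2$. Take $N_1=T=\{1,2,3\}$, $N_0=S=\{4\}$ and $E=\{\{1,4\},\{2,4\}\}$. The hypotheses of Proposition 3.2 hold, and

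$$s+2(x_1+x_2+x_3)\ge6+7x_4$$

defines a facet. Now add to $N_1$ and $T$ a node $5$ adjacent to $1$, $2$ and $3$. Condition (3) still holds, but (ii) fails because node $5$ lies in no member of $\mathcal T$. The saturated sets are $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{3,4\}$ and $\{4,5\}$, and their incidence vectors span $\mathbb R^5$. By Proposition 3.3,

$$s+2(x_1+x_2+x_3+x_5)\ge6+7x_4$$

defines a facet.

### 3.3. The other conflict MIR families

The remaining conflict MIR families of [1] replace $x(S)$ by another affine function $h$:

$$s+c\,x(N_1\setminus T)+r\,x(T)\ \ge\ r\lceil d/c\rceil+(c-r)\,h(x).\tag{5}$$

**Proposition 3.4.** *Inequality* (5) *is valid for $X$ in each of the following cases.*

*(a) $h(x)=\sum_{i\in S}p_ix_i$, where $p\in\mathbb R^S$ and $\alpha(T\setminus\Gamma(J))\le q-p(J)$ for every nonempty independent $J\subseteq S$.*

*(b) $h(x)=x(S)+x(T_2)-p$, where $p\in\mathbb R$, the sets $T_1,T_2$ partition $T$, and every independent $J\subseteq S$, the empty set included, satisfies*

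$$\alpha(T_2\setminus\Gamma(J))\le\max\{0,\,p-|J|\}$$

*and, when $|J|>p$,*

$$\alpha(T_1\setminus\Gamma(J))\le q+p-|J|.$$

*Proof.* If $d/c$ is an integer, (5) is a defining constraint of $X$. Otherwise it reads $q+u\ge x(T)+h(x)$. Since $q+u\ge\max\{q,x(T)\}$ on $X$, it suffices to show that each $x=\chi^I\in X_{VP}$ has $h(x)\le0$ or $x(T)+h(x)\le q$. Put $J=I\cap S$.

In case (a), the first alternative holds if $J=\emptyset$, and the second holds otherwise. In case (b), the first holds if $|J|\le p$. If $|J|>p$, then $x(T_2)=0$ and $x(T)+h(x)=x(T_1)+|J|-p\le q$. $\square$

Case (a) gives Proposition 3.10 of [1] when $S$ is a clique, and Proposition 3.11 when $S$ is a clique together with one more node. Case (b) gives Proposition 3.12.

## 4. Conclusion

When $d/c$ is not an integer, the conflict MIR inequality is the cardinality bound $x(S\cup T)\le q$ relaxed by a scaled slack. In this form, validity under (3) follows from $x(S\cup T)\le\max\{q,x(N_1)\}\le q+u$. The facet conditions of [1] supply $n$ linearly independent points with zero slack and one point with positive slack.

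Under (3) and for nonintegral $d/c$, Proposition 3.3 also shows that the facet property depends on $c$ and $d$ only through $\lfloor d/c\rfloor$. Facet conditions for the families in Section 3.3, and the inequalities of [1] that are not of conflict MIR type, have not been considered here.
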